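\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ut}{\underline{\tau}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\let\leq\leqslant
\let\geq\geqslant
\let\phi\varphi

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textit{Can One Hear the Guessing Advantage?}\\ All Rényi-Arimoto Entropies of a Uniform $M$-ary Secret Leave a Factor Asymptotic to $M/4$}
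\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal bound on the guessing advantage of a side-channel adversary is known in terms of the Rényi-Arimoto entropy of any one positive order. We determine how far it can be improved, in the worst case, by using all orders at once. For a uniform $M$-ary secret with $M$ large, we construct two arbitrarily small leakages whose entropies are exactly equal at every real order and whose guessing advantages differ by a factor asymptotic to $M/4$. This is asymptotically the largest possible factor, and we obtain the optimal constant for every guessing moment. In a second such pair, one leakage nearly attains the square-root bound of Béguinot and Rioul at every finite positive order, while the other has only about $6/M$ times that advantage. Our leakages take infinitely many values, and we show that no pair of finite-valued leakages has these properties.
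\end{abstract}

\section{Introduction}

\emph{Guessing moments} $G_\rho(K|Y)$~\cite{massey,arikan} measure the work of an attacker who observes a leakage $Y$ and then tries the values of a secret key $K$ from the most to the least likely. For a key uniformly distributed over $M$ values, the work saved thanks to the leakage is the \emph{guessing advantage}
\[
\Delta G_\rho(K;Y)\triangleq G_\rho(M)-G_\rho(K|Y),
\]
where $G_\rho(M)=\frac1M\sum_{j=1}^M j^\rho$. In side-channel evaluations it is convenient to bound this quantity through entropies, which add up over independent subkeys~\cite{choudary}. For the Rényi-Arimoto entropy $H_\alpha$~\cite{arimoto}, the relevant quantity is
\[
\Delta H_\alpha(K;Y)\triangleq\log M-H_\alpha(K|Y).
\]

Bounds that use a single order $\alpha$ are well understood. Massey~\cite{massey} treated $\alpha=\rho=1$, and Arikan~\cite{arikan} treated $\alpha=\frac1{1+\rho}$. Their inequalities were refined by Sason and Verdú~\cite{sason} and by Rioul~\cite{rioul}. Béguinot and Rioul~\cite{br} then found the optimal upper bound on $\Delta G_\rho$ vs.\ $\Delta H_\alpha$ for all $M$ and all $\alpha,\rho>0$. To first order for small leakages, it equals~\cite[Cor.~1]{br}
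\begin{equation}\label{eq:sqrt}
B_\alpha\triangleq\sqrt{\tfrac{2}{\alpha}\bigl(G_{2\rho}(M)-G_\rho^2(M)\bigr)\Delta H_\alpha(K;Y)} .
\end{equation}

A better bound in terms of these entropies, valid for all leakages, must therefore combine several orders. One could expect a large gain from doing so. Different orders give different bounds in the Hamming weight model of~\cite{br}. Without side information, the Rényi entropies determine the pmf up to a permutation, hence all guessing moments (see~\cite{erdelyi} for much stronger uniqueness results). Less is known in the conditional case. Sakai and Iwata~\cite{sakai} obtained sharp bounds between two orders. Rubboli, Haapasalo and Tomamichel~\cite{rubboli} characterized a much larger family of conditional entropies that contains Arimoto's. To our knowledge, it was not known whether the whole function $\alpha\mapsto H_\alpha(K|Y)$ determines the guessing advantage.

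In this paper, we show that it does not, and we find the size of the gap as $M\to\infty$. Over all pairs of leakages having the same entropy at every real order,
\begin{equation}\label{eq:main}
\sup\frac{\Delta G_\rho(K;Y)}{\Delta G_\rho(K;Y')}\sim c_\rho M,
\quad
c_\rho\triangleq\max_{0\leq x\leq1}\frac{x(1-x^\rho)}{1-x+\rho x}.
\end{equation}
In particular $c_1=\frac14$. The upper estimate is elementary and uses only the orders $\pm\infty$. Thus all other orders together do not improve the leading term of the worst-case gap. We also show that~\eqref{eq:sqrt} can be nearly the best bound that follows from all orders, while exceeding the true advantage by a factor of about $M/6$ when $\rho=1$.

The lower estimate is the main result. We imitate a given small leakage by a mixture of leakages, each of which essentially concerns a single key value. Mellin inversion gives an approximate imitation. A duality argument, based on the complex zeros of the power sums, then makes it exact.

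\section{Notations}

Logarithms are natural and $M\geq3$. The key $K$ is uniform on $\{1,\ldots,M\}$, the leakage $Y$ is an arbitrary random variable, and $p=p_{K|Y}$ is the posterior pmf. For real $\alpha\neq0$ let $\|p\|_\alpha=(\sum_jp_j^\alpha)^{1/\alpha}$, taken as $0$ if $\alpha<0$ and some $p_j=0$. Then $H_\alpha(K|Y)=\frac{\alpha}{1-\alpha}\log\E\|p\|_\alpha$, with limits at $\alpha=1,\pm\infty$. We call two leakages \emph{equivalent}, and write $Y\equiv Y'$, if
\[
\E\|p_{K|Y}\|_\alpha=\E\|p_{K|Y'}\|_\alpha\quad\text{for all real }\alpha\neq0 .
\]
They then share their mutual information, their maximal leakage $\Delta H_\infty$, and the values of $\E\max p$ and $\E\min p$.

For $x\in\R^M$ with sorted coordinates $x_{(1)}\geq\cdots\geq x_{(M)}$, let
\[
\cG(x)\triangleq\frac1M\sum_{j=1}^M\bigl(G_\rho(M)-j^\rho\bigr)x_{(j)} ,
\]
so that $\Delta G_\rho(K;Y)=\E\,\cG(Mp)$. The function $\cG$ is Lipschitz, positively homogeneous, and unchanged by adding a constant to all coordinates.

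We describe posteriors by log-likelihood vectors $v\in\R^M$, with $\|v\|=\max_j|v_j|$ and $\Var(v)=\Var(v_K)$. Define
\begin{align*}
P_v(z)&\triangleq\tfrac1M\textstyle\sum_je^{zv_j}, & \Lambda_v&\triangleq\log P_v,\\
m_v(z)&\triangleq e^{\Lambda_v(z)/z}, & \phi_v(z)&\triangleq\bigl(z\,m_v(z)\bigr)''.
\end{align*}
The logarithm is real on $\R$ and is continued along vertical lines. For a finite signed measure $\nu$ on $\cV\triangleq[-1,1]^M$, we write $\nu^\pm$ for its positive and negative parts, $\|\nu\|$ for its total variation, and $\Phi_\nu(\alpha)\triangleq\int\phi_v(\alpha)\,d\nu(v)$ for $\alpha\in\R$.

A finite positive measure $\mu\neq0$ on $\cV$ defines a leakage $Y=(v,r)\in\cV\times\mathbb{Z}/M\mathbb{Z}$. Given $K=j$, its law is $\frac1{MZ}e^{v_{j+r}}\mu(dv)$, where $Z=\int m_v(1)\,d\mu$. The posterior is a cyclic shift of $e^v/(Mm_v(1))$, hence
\begin{equation}\label{eq:channel}
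\begin{cases}
\E\|p\|_\alpha=M^{\frac1\alpha-1}Z^{-1}\int m_v(\alpha)\,d\mu\\
\Delta G_\rho(K;Y)=Z^{-1}\int\cG(e^v)\,d\mu .
\end{cases}
\end{equation}

Let $b\triangleq\log(M-1)$, $\tau_0\triangleq\pi/b$ and $\br{z}\triangleq1+|z|$. The \emph{slope} of $z\neq0$ is $|\im z|/|\re z|$. We use the closed regions
\[
\Sigma_\tau\triangleq\{|\im z|\leq\tau|\re z|\}\ \subset\ \Omega_\tau\triangleq\{q(z)\leq\tau\},
\]
where $q(z)\triangleq|\im z|/\max(3b,|\re z|)$. ``Analytic on a closed set'' means analytic on a neighborhood of it. Positive constants $C,c$ may change from line to line. They may depend on $M$ unless they are called \emph{uniform}.

With $\lambda(x)=\Lambda_v(x)/x$, $t$ real and $x=tz$, differentiation gives
\begin{equation}\label{eq:scale}
\phi_{tv}(z)=t^2e^{t\lambda(x)}\bigl(\Lambda_v''(x)+tx\lambda'(x)^2\bigr).
\end{equation}
Suppose that $P_v$ has no zero in a set $S=\{|\im x|\leq\max(a,\tau|\re x|)\}$. At each end of $S$, $\Lambda_v$ is affine up to an exponentially small term. Hence on $S$ we have $|\Lambda_v''|\leq Ce^{-c|x|}$, $|\lambda|\leq C$ and $|\lambda'|\leq C\br{x}^{-2}$. For $|t|\leq1$ and $tz\in S$, it follows that
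\begin{equation}\label{eq:lin}
\bigl|\phi_{tv}(z)-t^2\Lambda_v''(tz)\bigr|\leq C|t|^3\br{tz}^{-3}.
\end{equation}

\section{Optimal Gap for $\Delta G_\rho(K;Y)$ vs. All $H_\alpha(K|Y)$}

\subsection{$\Delta G_\rho(K;Y)$ vs. $H_{\pm\infty}(K|Y)$}

Let $g(j)\triangleq\frac jM(G_\rho(M)-G_\rho(j))$ for $j=1,\ldots,M-1$, interpolated linearly. Let $\ell$ be the affine function that agrees with $g$ at $1$ and $M-1$.

\begin{theorem}\label{th:upper}
If $Y$ is not independent of $K$, then
\begin{equation}\label{eq:upper}
A\,\ell(\bar\jmath)\leq\Delta G_\rho(K;Y)\leq A\,g(\bar\jmath),
\end{equation}
where $A=M\,\E(\max p-\min p)$ and $\bar\jmath=M(1-M\,\E\min p)/A$. The ratio of the two bounds is at most $r_\rho(M)\triangleq\max_{[1,M-1]} g/\ell$, and $r_\rho(M)\sim c_\rho M$ as $M\to\infty$.
\end{theorem}

\begin{IEEEproof}
Let $a_j=M\,\E(p_{(j)}-p_{(j+1)})\geq0$ for $j<M$. Summation by parts gives $\sum a_j=A$, $\sum ja_j=A\bar\jmath$ and $\Delta G_\rho=\sum a_jg(j)$. The increments $(G_\rho(M)-j^\rho)/M$ of $g$ decrease, so $g$ is concave. Jensen's inequality and $g\geq\ell$ give~\eqref{eq:upper}. Finally, uniformly for $x\in[\frac1M,1-\frac1M]$,
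\[
\frac{g(xM)}{M^\rho}=\frac{x(1-x^\rho)}{1+\rho}+o(1),
\]
while $g(1)\sim\frac{M^{\rho-1}}{1+\rho}$ and $g(M-1)\sim\frac{\rho M^{\rho-1}}{1+\rho}$.
\end{IEEEproof}

\subsection{$\Delta G_\rho(K;Y)$ vs. All Orders}

Let $\psi:[0,1]\to[-1,1]$ be a nonconstant, nonincreasing step function with mean zero, taking each of its finitely many values on an interval of positive length. Let $U$ be uniform on $[0,1]$.

\begin{theorem}\label{th:main}
For every sufficiently large $M$ (depending on~$\psi$) there are leakages $Y_\eps\equiv Y'_\eps$, defined for all small $\eps>0$, such that $\Delta H_\infty(K;Y_\eps)=O(\eps)$ and, for all $\alpha,\rho\in(0,\infty)$,
\begin{align}
\lim_{M\to\infty}\lim_{\eps\to0}\frac{\Delta H_\alpha(K;Y_\eps)}{\alpha\,\eps^2}&=\tfrac12\E\,\psi(U)^2,\label{eq:m1}\\
\lim_{M\to\infty}\lim_{\eps\to0}\frac{\Delta G_\rho(K;Y_\eps)}{\eps M^{\rho}}&=-\E\,U^\rho\psi(U),\label{eq:m2}\\
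\lim_{M\to\infty}\lim_{\eps\to0}\frac{\Delta G_\rho(K;Y'_\eps)}{\eps M^{\rho-1}}&=\frac{\max\psi-\rho\min\psi}{1+\rho}.\label{eq:m3}
\end{align}
The inner limit in~\eqref{eq:m1} does not depend on $\alpha$.
\end{theorem}

We need two lemmas, which are proved in Section~\ref{sec:lemmas}. The first expands a function along the multiples of the \emph{spike}
\[
v^u\triangleq(1,u,0,\ldots,0),\qquad k_u\triangleq\Lambda''_{v^u}.
\]
The small coordinate $u$ serves to move the zeros of $P_{v^u}$.

\begin{lemma}[Expansion in Spikes]\label{lem:spike}
Let $M$ be large. For $0\leq u\leq3/b$, $P_{v^u}$ has exactly one zero in the upper half of $\Sigma_{2\tau_0}$. Its slope $\tau(u)<2\tau_0$ increases strictly with $u$, and $\tau(0)=\tau_0$.

Let $1/b\leq u\leq3/b$ and $\tau>\tau(u)$. Let $\Phi$ be analytic and $O(\br{x}^{-1})$ on $\Sigma_\tau$, and real on $\R$. There is a real function $W$ such that
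\begin{equation}\label{eq:rep}
\Phi(x)=\int_\R k_u(tx)W(t)\frac{dt}{|t|}
\end{equation}
for all $x\neq0$ of slope less than $\tau(u)$, with two further properties.

(a) If $|\Phi|\leq\eta\br{x}^{-\sigma'}$ on $\Sigma_\tau$ and $0<\sigma<\sigma'\leq3$, then $|W(t)|\leq C\eta|t|^\sigma$, with $C$ independent of $\Phi$.

(b) Suppose that $\Phi(0)\geq c$, and that $\Phi$ is analytic with $|\Phi|\leq Ce^{-c|x|}$ on $\{|\im x|\leq c\max(1,|\re x|)\}$, for uniform $C,c$. Then for large $M$ there are $a_M>0$ and $\gamma\in(0,0.1)$ such that
\begin{align}
|W(t)-b\,\Phi(b/t)|&\leq o(b)\min\bigl(|t/b|^{\frac12},|t/b|^{\frac52}\bigr),\label{eq:W1}\\
\bigl|W(t)-a_M|t|^{-\gamma}\bigr|&\leq O(b)\,|t/b|^{-\frac12},\label{eq:W2}
\end{align}
uniformly in $t\neq0$ as $M\to\infty$.
\end{lemma}

If $|\im x|<\pi$, the terms of $P_{v^u}(x)$ lie in an open half-plane through the origin, so $P_{v^u}(x)\neq0$. For $\tau<\tau(u)$, the set $S$ with $a=6\pi/7$ is therefore zero-free, and it contains $t\Omega_\tau$ when $|t|\leq\frac17$. Hence~\eqref{eq:lin} holds for $v=v^u$, $|t|\leq\frac17$ and $z\in\Omega_\tau$.

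The second lemma turns approximate identities into exact ones.

\begin{lemma}[Exact Correction]\label{lem:exact}
Let $M$ be large and $\tau>\tau_0$. Let $\nu$ be a finite signed measure on $\cV$ such that $\Phi_\nu$ extends analytically to $\Omega_\tau$, with $|\Phi_\nu|\leq\eta\br{z}^{-2.7}$ there. Then there is a signed measure $\nu'$ on $\cV$ with $\Phi_{\nu'}=\Phi_\nu$ on $\R$ and $\|\nu'\|\leq C\eta$, where $C$ depends only on $M$ and $\tau$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let $v^*_j=\psi(j/M)$ and $\Phi=\Lambda''_{v^*}$. For large $M$, $P_{v^*}$ is a combination of finitely many fixed exponentials with weights bounded away from zero. One term dominates when $|\re x|$ is large, and all terms have small arguments when $|\im x|$ is small. So $\Phi$ satisfies the hypothesis of Lemma~\ref{lem:spike}(b). Put $(u_1,u_2,u_3)=(\frac3b,\frac2b,\frac1b)$ and choose slopes
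\[
\tau(u_1)>\tau_1>\tau(u_2)>\tau_2>\tau(u_3)>\tau_3>\tau_0 .
\]
Let $W$ be associated with $\Phi$ and $u_1$. By~\eqref{eq:W1} and~\eqref{eq:W2},
\begin{equation}\label{eq:Wall}
|W(h)|\leq C|h|^\sigma\quad\text{for all }\sigma\in[-\gamma,\tfrac52].
\end{equation}
We first keep $M$ fixed. Constants do not depend on $\eps$.

\emph{1) One approximation step.}
Let $\tau>\tau(u)>\tau'$. Let $R$ be analytic on $\Omega_\tau$, with an expansion~\eqref{eq:rep} whose weight is $w(t)=O(|t|^{5/2})$. Let $\mu$ be the image of the finite measure $w(t)|t|^{-3}dt$ on $[-\frac17,\frac17]$ under $t\mapsto tv^u$. Suppose that $|w(t)|\leq\eta|t|^\sigma$ for some $\sigma\in(-1,2)$, and that $|R'|\leq\eta$ on the rectangle $\Omega_{\tau'}\cap\{|\re z|\leq3b\}$. We claim that
\begin{equation}\label{eq:step}
|R-\Phi_\mu|\leq C\eta\br{z}^{-1-\sigma}\quad\text{on }\Omega_{\tau'} .
\end{equation}
By~\eqref{eq:lin}, which also holds for a slightly larger slope, $\Phi_\mu$ is analytic there. Replacing $\phi_{tv^u}(z)$ with $t^2k_u(tz)$ changes it by at most
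\[
C\eta\int_0^1t^\sigma\br{tz}^{-3}dt\leq C\eta\br{z}^{-1-\sigma}.
\]
It remains to bound $R(z)-\int_{|t|\leq1/7}k_u(tz)w(t)\frac{dt}{|t|}$. For $|\re z|\geq3b$, by~\eqref{eq:rep}, this is the integral over $|t|>\frac17$, of modulus at most $C\eta e^{-c|z|}$. On the rectangle, its derivative is bounded by $\eta+C\int_{|t|\leq1/7}|w|\,dt\leq C\eta$. This proves~\eqref{eq:step}.

\emph{2) Three steps and a correction.}
The function $\eps^2\Phi(\eps z)$ has weight $w_1(t)=\eps^2W(t/\eps)$ and derivative $O(\eps^3)$. By~\eqref{eq:Wall}, $|w_1|\leq C\eps^{2-\sigma}|t|^\sigma$. By~\eqref{eq:lin}, the function differs from $\phi_{\eps v^*}$ on $\Omega_{2\tau_0}$ by at most
\[
C\eps^3\br{\eps z}^{-3}\leq C\eps^{2-\sigma}\br{z}^{-1-\sigma}\qquad(-1\leq\sigma\leq2).
\]
Let $\mu_1$ be the measure given by Step~1, and let $R_1=\phi_{\eps v^*}-\Phi_{\mu_1}$. Taking $\sigma=-\gamma$ and $\sigma=1.8$ in~\eqref{eq:step} gives, on $\Omega_{\tau_1}$,
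\[
|R_1|\leq C\min\bigl(\eps^{2+\gamma}\br{z}^{-0.9},\ \eps^{0.2}\br{z}^{-2.8}\bigr).
\]
For $j=2,3$, expand $R_{j-1}$ with $u=u_j$. Call the weight $w_j$ and the measure $\mu_j$, and put $R_j=R_{j-1}-\Phi_{\mu_j}$ on $\Omega_{\tau_j}$. Cauchy's estimate gives $R'_{j-1}=O(\eps^{2+\gamma})$ on the rectangle. Lemma~\ref{lem:spike}(a) and~\eqref{eq:step} then give in turn
\begin{align*}
|w_2|&\leq C\min\bigl(\eps^{2+\gamma}|t|^{0.8},\ \eps^{0.2}|t|^{1.8},\ \eps^{0.2}|t|^{2.5}\bigr),\\
|R_2|&\leq C\min\bigl(\eps^{2+\gamma}\br{z}^{-1.8},\ \eps^{0.2}\br{z}^{-2.8}\bigr),\\
|w_3|&\leq C\min\bigl(\eps^{2+\gamma}|t|^{1.7},\ \eps^{0.2}|t|^{2.5}\bigr),\\
|R_3|&\leq C\eps^{2+\gamma}\br{z}^{-2.7}.
\end{align*}
Now $R_3=\Phi_\nu$ for $\nu=\delta_{\eps v^*}-\mu_1-\mu_2-\mu_3$. Lemma~\ref{lem:exact} provides $\mu_4$ with $\Phi_{\mu_4}=R_3$ and $\|\mu_4\|=O(\eps^{2+\gamma})$. The measure $\tilde\mu=\mu_2+\mu_3+\mu_4$ has $\|\tilde\mu\|=O(\eps^{0.2})$ and $\int\|v\|^2d|\tilde\mu|=O(\eps^{2+\gamma})$. With the Cauchy-Schwarz inequality,
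\begin{equation}\label{eq:negl}
\int\|v\|^n\,d|\tilde\mu|=o(\eps^n)\qquad(n=0,1,2).
\end{equation}

\emph{3) The two leakages.}
The function $\alpha\int m_v(\alpha)\,d(\delta_{\eps v^*}-\mu_1-\tilde\mu)$ has zero second derivative and vanishes at $0$. It is therefore equal to $e_\eps\alpha$ for some constant $e_\eps$. As $\eps\to0$, $e_\eps\to1-\int W(h)|h|^{-3}dh$. By~\eqref{eq:W1}, with a uniform constant,
\begin{equation}\label{eq:mass}
\int|W(h)|\,|h|^{-3}dh\leq C/b .
\end{equation}
So $e_\eps>0$ for large $M$ and small $\eps$. Let $Y_\eps$ and $Y'_\eps$ be the leakages defined by the positive measures
\[
\delta_{\eps v^*}+\mu_1^-+\tilde\mu^-\qquad\text{and}\qquad e_\eps\delta_0+\mu_1^++\tilde\mu^+ .
\]
Since $m_0=1$, these measures give the same integral to $m_v(\alpha)$ for every real $\alpha$. By~\eqref{eq:channel}, $Y_\eps\equiv Y'_\eps$. Their common normalization $Z$ tends to $Z_0=1+\int W^-|h|^{-3}dh$. The integral of $\|v\|$ is $O(\eps)$ for both measures, hence $\Delta H_\infty=O(\eps)$.

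\emph{4) The limits.}
On $\cV$ we have $\cG(e^v)=\cG(v)+O(\|v\|^2)$. We also have $m_v'(\alpha)=\frac12\Var(v)+O(\|v\|^3)$, locally uniformly in $\alpha$. By~\eqref{eq:Wall}, $W(h)/h$ is integrable, so that $\int\|v\|^2d|\mu_1|=O(\eps^2)$ and $\int\|v\|^3d|\mu_1|=o(\eps^2)$. Write $v^\circ=v^{u_1}$ and $\cG_h=\cG(\sgn(h)v^\circ)$. As $\eps\to0$, \eqref{eq:channel} and~\eqref{eq:negl} give
\begin{align*}
\frac{\Delta H_\alpha(K;Y_\eps)}{\alpha\eps^2}&\to\frac{\Var(v^*)+\Var(v^\circ)\int W^-\frac{dh}{|h|}}{2Z_0},\\
\frac{\Delta G_\rho(K;Y_\eps)}{\eps}&\to\frac1{Z_0}\Bigl(\cG(v^*)+\int\cG_hW^-\frac{dh}{h^2}\Bigr),\\
\frac{\Delta G_\rho(K;Y'_\eps)}{\eps}&\to\frac1{Z_0}\int\cG_hW^+\frac{dh}{h^2}.
\end{align*}
Now let $M\to\infty$. By~\eqref{eq:mass}, $Z_0\to1$. Since $\Phi\geq0$ on $\R$ and $a_M>0$, \eqref{eq:W1} and~\eqref{eq:W2} give $\int W^-\frac{dh}{|h|}=O(b)$. As $\Var(v^\circ)\leq2/M$, this proves~\eqref{eq:m1}.

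By~\eqref{eq:W1} again, $\int W^-h^{-2}dh\to0$ and
\[
\int_0^\infty W^+(\pm h)\frac{dh}{h^2}=\int_0^\infty\Lambda''_{v^*}(\pm x)\,dx+o(1).
\]
The right side tends to $\max\psi$ for the sign $+$, and to $-\min\psi$ for the sign $-$. Finally $\cG(v^*)/M^\rho\to-\E\,U^\rho\psi(U)$. Since $u_1\to0$, we have $\cG(v^\circ)\sim\frac{M^{\rho-1}}{1+\rho}$ and $\cG(-v^\circ)\sim\frac{\rho M^{\rho-1}}{1+\rho}$. This proves~\eqref{eq:m2} and~\eqref{eq:m3}.
\end{IEEEproof}

\begin{remark}
The constant in Lemma~\ref{lem:exact} comes from a compactness argument. We do not obtain numerical thresholds for $M$ or $\eps$.
\end{remark}

Two choices of $\psi$ give the results announced in the introduction.

\begin{corollary}\label{cor:gap}
For every $\rho>0$, \eqref{eq:main} holds as $M\to\infty$, the supremum being over pairs $Y\equiv Y'$ with nonzero advantage. It remains true under the restriction $\Delta H_\infty\leq\eta_M$, for any positive sequence $(\eta_M)$.
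\end{corollary}

\begin{IEEEproof}
Equivalent leakages have the same $A$ and $\bar\jmath$, so Theorem~\ref{th:upper} gives the upper estimate. For the lower one, take $\psi=\mathbf 1_{[0,x]}-x$, where $x$ attains $c_\rho$, and divide~\eqref{eq:m2} by~\eqref{eq:m3}.
\end{IEEEproof}

Consider any upper bound on $\Delta G_\rho$ that is valid for all leakages and depends only on their Rényi-Arimoto entropies. It takes the same value at $Y_\eps$ and $Y'_\eps$, so it overestimates the advantage of some small leakage by a factor of at least $(1-o(1))c_\rho M$. In this sense~\eqref{eq:upper} is asymptotically optimal among all such bounds.

\begin{corollary}\label{cor:sqrt}
Let $\rho,\eta>0$. For every sufficiently large $M$ there are leakages $Y_\eps\equiv Y'_\eps$ with $\Delta H_\infty\to0$ such that, for all $\alpha\in(0,\infty)$, their common bound~\eqref{eq:sqrt} satisfies
\begin{align*}
\lim_{\eps\to0}\frac{\Delta G_\rho(K;Y_\eps)}{B_\alpha}&\geq1-\eta,\\
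\lim_{\eps\to0}\frac{\Delta G_\rho(K;Y'_\eps)}{B_\alpha}&\leq(1+\eta)\frac{(1+2\rho)(1+\rho^2)}{\rho^2M}.
\end{align*}
\end{corollary}

\begin{IEEEproof}
By~\eqref{eq:m1}, the iterated limit of $B_\alpha/(\eps M^\rho)$ is $(\Var(U^\rho)\,\E\,\psi(U)^2)^{1/2}$, and the inner limit does not depend on $\alpha$. Take $\psi$ uniformly close to $\frac1{1+\rho}-x^\rho$. Then this iterated limit and~\eqref{eq:m2} are both close to $\Var(U^\rho)=\frac{\rho^2}{(1+2\rho)(1+\rho)^2}$, while~\eqref{eq:m3} is close to $\frac{1+\rho^2}{(1+\rho)^2}$.
\end{IEEEproof}

\begin{example}[Guessing Entropy]
For $\rho=1$ we have $g(j)=\frac j2(1-\frac jM)$ and $r_1(M)=\lfloor M^2/4\rfloor/(M-1)$. The last fraction in Corollary~\ref{cor:sqrt} is $6/M$.

In the proof of Theorem~\ref{th:upper}, $\sum a_j(1-\frac jM)=e^{\Delta H_\infty}-1$. So $\Delta G_1$ lies between $\frac12$ and $\frac{M-1}2$ times this quantity, as in~\cite[Example~2]{br}. If only the \emph{positive} orders are required to agree, the largest ratio of advantages is therefore between $(\frac14-o(1))M$ and $M-1$.
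\end{example}

\subsection{Leakages With Finitely Many Values}

The pairs above cannot be replaced by pairs of finite-valued leakages.

\begin{theorem}\label{th:finite}
If $Y$ and $Y'$ take finitely many values and $H_\alpha(K|Y)=H_\alpha(K|Y')$ for all $\alpha>0$, then their sorted posteriors have the same law. In particular, their guessing moments agree.
\end{theorem}

\begin{IEEEproof}
It suffices to show that the functions $\alpha\mapsto\|p^{(l)}\|_\alpha$ are linearly independent for distinct sorted pmfs $p^{(l)}$. Let $Q_l(z)=\sum_j(p^{(l)}_j)^z$, summed over the nonzero entries. Suppose that $\sum c_lQ_l(z)^{1/z}=0$ for $z>0$ is a nontrivial relation with the fewest terms.

Let $n_l\geq0$ be the order of vanishing of $Q_l$ at a point $\beta\neq0$. Continuing the relation $r$ times around $\beta$ gives $\sum c_le^{2\pi\I rn_l/z}Q_l(z)^{1/z}=0$ for all $r\geq0$. By Vandermonde's determinant at irrational $z$, the terms with a given value of $n_l$ sum to zero. By minimality, all $n_l$ are equal.

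Thus the $Q_l$ have the same zeros with the same multiplicities. Hadamard's factorization theorem and $Q_l(1)=1$ give $Q_l(z)=e^{a_l(1-z)}Q_1(z)$ with distinct real $a_l$. But the functions $e^{a_l(1/z-1)}$ are linearly independent, a contradiction.
\end{IEEEproof}

\begin{remark}
This uniqueness does not help a bound that uses finitely many orders. By Carathéodory's theorem, the measures defining $Y_\eps$ and $Y'_\eps$ can be replaced by finitely supported ones with the same $Z$, the same $\Delta G_\rho$ and the same entropies at those orders. For such bounds, the factor $(1-o(1))c_\rho M$ is unavoidable even among finite-valued leakages.
\end{remark}

\section{Proofs of the Lemmas}\label{sec:lemmas}

\subsection{Expansion in Spikes}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:spike}]
Constants are uniform in Steps 1, 2 and 4, and limits refer to $M\to\infty$.

\emph{1) The kernel.} We have
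\[
k_u(x)=\frac{(M-2)(e^x+u^2e^{ux})+(1-u)^2e^{(1+u)x}}{(e^x+e^{ux}+M-2)^2}.
\]
If $\re x\leq b/2$, then $|P_{v^u}(x)|\geq\frac12$. If $\re x\geq b/2$, then $|e^{ux}|\leq M^{-1/3}|e^x|$. At distance at least $r>0$ from $\Pi=b+\I\pi(2\mathbb Z+1)$, we have $|e^x+M-1|\geq c_r(|e^x|+M)$. By Rouché's theorem, $P_{v^u}$ has one simple zero within $o(1)$ of each point of $\Pi$, and no others. Only $\beta_u=b+\I\pi+o(1)$ lies in the upper half of $\Sigma_{2\tau_0}$. Implicit differentiation gives
\[
\frac{d}{du}\log\beta_u=\frac{-1}{u+e^{(1-u)\beta_u}} .
\]
For $u>0$, the number $e^{(1-u)\beta_u}=-1-(M-2)e^{-u\beta_u}$ has positive imaginary part. So $\theta_u\triangleq\arg\beta_u$ increases strictly, which proves the first assertion.

For $u\in[\frac1b,\frac3b]$, the same estimates give
\begin{equation}\label{eq:k}
|k_u(x)|\leq
\begin{cases}
CM^{-1/2}e^{-|\re x|/b}&\text{if }\re x\leq b/2,\\
Ce^{-|\re x-b|/2}&\text{if }\re x\geq b/2,
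\end{cases}
\end{equation}
at distance at least $1$ from $\Pi$. This covers $\R$ and the boundary of $\Sigma_{2\tau_0}$. Moreover $k_u(b+y)$ tends to the logistic density $e^y/(1+e^y)^2$.

\emph{2) Its Mellin transform.} For $s=\sigma+\I\omega$ with $\sigma>0$, let
\[
T_\pm(s)=\int_0^\infty\bigl(k_u(x)\pm k_u(-x)\bigr)(x/b)^{s-1}dx .
\]
Let $\tilde T_-=T_-$, and define $\tilde T_+$ by subtracting $2k_u(0)e^{-x}$ inside the bracket. Both $\tilde T_\pm$ are analytic for $\sigma>-1$. We work in the strip $-\frac12\leq\sigma\leq3$.

Remove from the bracket of $\tilde T_\pm$ the term $k_u(x)\mathbf 1\{\re x\geq b/2\}$. By~\eqref{eq:k}, and Cauchy's estimate near $0$, what remains is at most $CM^{-1/2}\min(|x|,e^{-|x|/(2b)})$ in the right half of $\Sigma_{2\tau_0}$. Its contribution is $o(1)$. For any fixed $N$, dominated convergence thus gives
\begin{equation}\label{eq:low}
\tilde T_\pm(s)=\frac{\pi\omega/b}{\sinh(\pi\omega/b)}+o(1)
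\end{equation}
uniformly for $|\omega|\leq Nb$.

For $\omega\geq Nb$, rotate the path of integration to the ray of angle $\theta'=\arctan(2\tau_0)>\theta_u$. By the same bounds, the new integral is at most $Ce^{-\theta'\omega}$. The only pole crossed is $\beta_u$, where $k_u$ has principal part $-(x-\beta_u)^{-2}$. Its contribution has modulus
\[
2\pi\frac{|s-1|}{b}\Bigl|\frac{\beta_u}{b}\Bigr|^{\sigma-2}e^{-\theta_u\omega}\geq Ne^{-\theta_u\omega}.
\]
Fix $N\geq C+1$. With~\eqref{eq:low} and conjugation, we get $|\tilde T_\pm(s)|\geq ce^{-\theta_u|\omega|}$ in the whole strip. Next,
\[
sT_+(s)=s\tilde T_+(s)+2k_u(0)b^{1-s}\Gamma(s+1),
\]
and the last term is $o(1)e^{-|\omega|}$. Hence
\begin{equation}\label{eq:T}
|T_\pm(s)|\geq ce^{-\theta_u|\omega|}\quad\text{for }|s|\geq0.1 .
\end{equation}
Also $sT_+(s)\to s$ locally uniformly. By Hurwitz's theorem, $sT_+(s)$ has exactly one zero $-\gamma$ in the strip. It is simple, tends to $0$, and is real by symmetry. Since $sT_+(s)>0$ for real $s\geq0$, we have $\gamma>0$, and the derivative of $sT_+(s)$ at $-\gamma$ is positive.

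\emph{3) Inversion.} Let
\[
\hat\Phi_\pm(s)=\tfrac12\int_0^\infty\bigl(\Phi(x)\pm\Phi(-x)\bigr)x^{s-1}dx.
\]
Under the hypothesis of (a), rotating the path gives $|\hat\Phi_\pm(s)|\leq C\eta e^{-|\omega|\arctan\tau}$. For $t>0$ define $W(\pm t)=W_+(t)\pm W_-(t)$, where
\begin{equation}\label{eq:inv}
W_\pm(t)=\frac{b}{2\pi\I}\int_{\re s=\sigma}\frac{\hat\Phi_\pm(s)}{T_\pm(s)}\Bigl(\frac tb\Bigr)^sds .
\end{equation}
The functions $T_\pm$ have no zero with $0<\sigma\leq3$, and $\arctan\tau>\theta_u$. By~\eqref{eq:T}, the integral converges absolutely and does not depend on the admissible $\sigma>0$. This gives (a). Fubini's theorem and Mellin inversion give~\eqref{eq:rep} for real $x\neq0$. It extends to slopes below $\tau(u)$ by analytic continuation.

\emph{4) Proof of (b).} Subtracting $\Phi(0)e^{-x}$ as in Step~2 continues $s\hat\Phi_+(s)$ analytically to $\sigma>-1$, where $\hat\Phi_-$ is also analytic. Rotating the path shows that both are bounded by $Ce^{-c|\omega|}$ in the strip. Near $0$ we have $s\hat\Phi_+(s)=\Phi(0)+O(|s|)$.

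Replacing $T_\pm$ by $1$ in~\eqref{eq:inv} turns $W(t)$ into $b\,\Phi(b/t)$. On the lines $\sigma=\frac12$ and $\sigma=\frac52$ we have $T_\pm\to1$ pointwise. Since $\theta_u\to0$, \eqref{eq:T} allows dominated convergence, which gives~\eqref{eq:W1}.

Finally, move the line in~\eqref{eq:inv} to $\sigma=-\frac12$, where the integral is $O(b)(t/b)^{-1/2}$. The only pole crossed is that of $s\hat\Phi_+/(sT_+)$ at $-\gamma$. Its residue is positive for large $M$, because $\Phi(0)\geq c$ and $\gamma\to0$. This gives~\eqref{eq:W2}.
\end{IEEEproof}

\subsection{Zeros of the Power Sums}

Call a zero $\beta$ of $P_v$ in the upper half-plane \emph{lowest} if it is simple and all other zeros there have a larger imaginary part.

\begin{lemma}\label{lem:zeros}
(a) Every zero of every $P_v$ has slope at least $\tau_0$. There is $\tau^*\in(\tau_0,2\tau_0)$, depending only on $M$, such that any zero in the upper half-plane with slope at most $\tau^*$ is lowest.

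(b) Let $\beta_0$ lie in the upper half-plane with slope greater than $\tau_0$. Near $\beta_0$ there is a smooth map $\beta\mapsto v(\beta)$ such that $v(\beta)$ has distinct coordinates, $\beta$ is the lowest zero of $P_{v(\beta)}$, and $\|v(\beta)\|\im\beta<2\pi$.
\end{lemma}

\begin{IEEEproof}
(a) Consider a zero of finite slope. By conjugation and by multiplying $v$ by a real number, we may assume that it is $\beta=a+\I\pi$ with $a>0$. Say $v_1=\max_jv_j$, and put $x_j=v_1-v_j\geq0$. Then $\sum_{j\geq2}e^{-\beta x_j}=-1$. Taking real and imaginary parts gives
\[
\sum_{j\geq2}\Theta(x_j)=1,\quad\Theta(x)=-e^{-ax}\bigl(\cos\pi x+\tfrac a\pi\sin\pi x\bigr).
\]
Since $\Theta'$ is a positive multiple of $e^{-ax}\sin\pi x$, the maximum of $\Theta$ on $[0,\infty)$ is $e^{-a}$, attained only at $x=1$. Hence $(M-1)e^{-a}\geq1$, that is, $a\leq b$. This is the bound on the slope.

In particular, all zeros in the strip $0\leq\im z\leq2\pi$ have $|\re z|\leq2b$. By Rouché's theorem, the following property of $v$ is therefore open: $P_v$ has exactly one zero in this strip, which is simple and interior. Along any sequence with $a\to b$, every $\Theta(x_j)$ tends to $e^{-b}$, so every $x_j$ with $j\geq2$ tends to $1$. Up to an additive constant, $v$ tends to $(1,0,\ldots,0)$, which has the property. This gives $\tau^*$.

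(b) Consider the vectors $(1,\ldots,1,u,0,\ldots,0)$ with $j\geq1$ ones, $j'\geq1$ zeros and $u\in[0,1]$. They form a path from $(1,0,\ldots,0)$ to $(1,\ldots,1,0)$. For $0<u<1$ we have $|e^{uz}|<|je^z+j'|$ on both edges of the strip and for large $|\re z|$. So these vectors have the above property by Rouché's theorem. For $u\in\{0,1\}$ it is immediate. Along the path, the zero moves continuously from $b+\I\pi$ to $-b+\I\pi$.

Replace each $v$ on the path by $(1-\eta)v+\eta(\frac{M-l}{M-1})_{l\leq M}$. For small $\eta>0$ the property persists, the argument of the zero still passes through $\arg\beta_0$, and $1=v_1>\cdots>v_M=0$. Scaling gives a suitable $v(\beta_0)$. Moreover
\[
\frac{\partial\beta}{\partial v_l}=-\frac{\beta e^{\beta v_l}}{MP_v'(\beta)} .
\]
The arguments $v_l\im\beta$ of the $e^{\beta v_l}$ are at least three distinct numbers in $[0,2\pi)$. So these derivatives span $\mathbb C$ over $\R$, and the implicit function theorem gives the map.
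\end{IEEEproof}

\subsection{Exact Correction}

The idea resembles balayage in potential theory: a function is reproduced by singularities placed on a curve that separates its own singularities from the real axis. We argue by duality, and prove the dual estimate by rescaling and compactness, in the manner of~\cite{simon}.

We use the Peetre-Tartar lemma~\cite[Ch.~11]{tartar}: if $T,T'$ are bounded operators from one Banach space into Banach spaces, $T'$ is compact, and $\|x\|\leq C(\|Tx\|+\|T'x\|)$ for all $x$, then $T$ has closed range.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:exact}]
Let $u=1/b$ and fix $\ut$ with $\tau_0<\ut<\min(\tau,\tau^*,\tau(u))$. Put
\[
D=\{\im z>0,\ q(z)>\ut\},\quad d(z)=\min\bigl(1,\tfrac{q(z)}{\ut}-1\bigr).
\]
On the convex set $D$ we have $\im z>3\pi$ and $\im z\geq c|z|$, and $d$ is locally Lipschitz with constant $C/|z|$. Let $\mathcal X$ be the real Banach space of analytic functions on $D$ with
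\[
\|F\|\triangleq\sup_{z\in D}d(z)|z|^{-3/2}|F(z)|<\infty .
\]
Cauchy's estimates on discs of radius $c\,d(z)|z|$ give
\begin{equation}\label{eq:cauchy}
|F^{(l)}(z)|\leq C\|F\|\,d(z)^{-1-l}|z|^{3/2-l}\quad(l=0,1,2).
\end{equation}

\emph{1) Duality.} Consider the pairs $(F,f)\in\mathcal X\times C(\cV)$ of the form
\[
F(z)=\sum_j\frac{c_j}{z-\alpha_j},\qquad f(v)=\sum_jc_j\phi_v(\alpha_j),
\]
with finitely many real $c_j,\alpha_j$. For $\tau'>\ut$, let $L_{\tau'}$ be the upper boundary of $\Omega_{\tau'}$, oriented from left to right. If $\Phi$ is analytic and $O(\br{z}^{-2.7})$ on $\Omega_{\tau'}$, and real on $\R$, the residue theorem gives
\begin{equation}\label{eq:pair}
\sum_jc_j\Phi(\alpha_j)=-\frac1\pi\im\int_{L_{\tau'}}\Phi F\,dz .
\end{equation}
Fix a closed disc $D_0\subset D$. We prove below that all pairs satisfy
\begin{equation}\label{eq:apriori}
\|F\|\leq C\bigl(\|f\|_\infty+\max_{D_0}|F|\bigr).
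\end{equation}

This implies the lemma. Let $\mathcal S$ be the closure of the space of pairs. The map $(F,f)\mapsto F|_{D_0}$ is compact by Montel's theorem. By the Peetre-Tartar lemma, the map $(F,f)\mapsto f$ on $\mathcal S$ has closed range. By the open mapping theorem, each $f$ in this range comes from some $(F,f)\in\mathcal S$ with $\|F\|\leq C\|f\|_\infty$. By~\eqref{eq:pair} and continuity,
\[
\int f\,d\nu=-\frac1\pi\im\int_{L_\tau}\Phi_\nu F\,dz\quad\text{on }\mathcal S,
\]
the integrand being at most $C\eta\|F\||z|^{-1.2}$. So $f\mapsto\int f\,d\nu$ has norm at most $C\eta$ on a subspace of $C(\cV)$ containing all the functions $v\mapsto\phi_v(\alpha)$. The Hahn-Banach and Riesz theorems provide $\nu'$.

Suppose now that~\eqref{eq:apriori} fails. Then there are pairs with $\|F_n\|=1$, $\|f_n\|_\infty\to0$ and $F_n\to0$ on $D_0$. By Vitali's theorem, $F_n\to0$ locally uniformly on $D$. Choose $z_n\in D$ such that, with $d_n=d(z_n)$ and $t_n=1/|z_n|$,
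\[
d_nt_n^{3/2}|F_n(z_n)|\geq\tfrac12 .
\]
The points $z_n$ leave every compact subset of $D$. We pass to subsequences freely, and there are two cases.

\emph{2) The case $\inf d_n>0$ and $t_n\to0$.} The functions $t_n^{3/2}F_n(x/t_n)$ converge locally uniformly on the cone $\{\im x>\ut|\re x|\}$ to an analytic function $\tilde F$. It is $O(|x|^{3/2})$ on every narrower cone, and it is nonzero at $\lim t_nz_n$.

Fix $\tau'\in(\ut,\tau(u))$, and let $L$ be the upper boundary of $\Sigma_{\tau'}$. For real $h\neq0$ and large $n$, apply~\eqref{eq:pair} to $\phi_v$ with $v=ht_nv^u$. Substitute $z=x/t_n$ and multiply by $t_n^{1/2}$. Since $f_n(v)\to0$, \eqref{eq:lin} and dominated convergence give
\begin{equation}\label{eq:annih}
\im\int_Lk_u(hx)\tilde F(x)\,dx=0 .
\end{equation}
Expand $\Phi(x)=a(x-x_0)^{-3}+\bar a(x-\bar x_0)^{-3}$ by Lemma~\ref{lem:spike}, where $a\in\mathbb C$ and $x_0$ is near $\I$. Its weight satisfies $|W(h)|\leq C\min(|h|^{1/4},|h|)$, while
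\[
\int_L|k_u(hx)\tilde F(x)|\,|dx|\leq C|h|^{-5/2}.
\]
By Lemma~\ref{lem:spike}(a) we also have $|W(h)|\leq C|h|^{11/4}$. So~\eqref{eq:annih} can be integrated against $W(h)\,dh/|h|$, and Fubini's theorem gives
\[
0=\im\int_L\Phi\tilde F\,dx=\pi\re\bigl(a\tilde F''(x_0)\bigr).
\]
Hence $\tilde F$ is affine. Being $O(|x|^{3/2})$ at $0$, it vanishes, a contradiction.

\emph{3) The case $d_n\to0$.} We may assume that $t_nz_n\to\beta_0$ and $1/z_n\to\kappa$. Here $|\kappa|<\frac19$, and $\beta_0$ has modulus $1$ and slope at least $\ut$. For $w$ in a small fixed disc $\{|w|<c\}$, put
\[
y=z_n+d_nw/t_n,\qquad\beta=t_ny,\qquad v=t_nv(\beta),
\]
with $v(\cdot)$ from Lemma~\ref{lem:zeros}(b). For large $n$ we have $y\in D$ and $d_n/2\leq d(y)\leq2d_n$, and $y$ is the lowest zero of $P_v$. Since $\|v\|\im y<2\pi$, we have $v\in\cV$.

The other zeros of $P_v$ in the upper half-plane have slope greater than $\tau^*$. Since $v(\beta)\to v(\beta_0)$, their imaginary parts are at least $(1+c)\im y$. So $q\geq\min(\tau^*,(1+c)\ut)$ at these zeros. Fix $\tau'$ strictly between $\ut$ and this minimum. Let $I$ be the vertical segment from $y$ up to $L_{\tau'}$. Its length is of order $1/t_n$. Then $\phi_v$ is analytic on $\Omega_{\tau'}$ slit along $I$ and its conjugate. Formula~\eqref{eq:pair} holds for $\phi_v$ once we add to $L_{\tau'}$ a loop going down the left side of $I$, around $y$, and up the right side.

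In the variable $x=t_nz$, on any bounded part of the upper half of $t_n\Omega_{\tau'}$, we can write
\begin{equation}\label{eq:local}
\Lambda_{v(\beta)}(x)=\log\bigl(-\I(x-\beta)\bigr)+Q_\beta(x).
\end{equation}
Here $Q_\beta$ is analytic on a fixed neighborhood and converges uniformly to $Q_{\beta_0}$. The argument in the logarithm is $0$ on the left side of the slit and $2\pi$ on the right side. For large $|\re x|$, the estimates preceding~\eqref{eq:lin} hold uniformly in $n$, because $v(\beta_0)$ has distinct coordinates. Since $t_nL_{\tau'}$ stays away from $\beta$, \eqref{eq:scale} gives $|\phi_v(z)|\leq Ct_n^2\br{t_nz}^{-3}$ on $L_{\tau'}$. So $L_{\tau'}$ contributes $O(t_n^{-1/2})$.

On the loop we integrate $\phi_v=(zm_v)''$ by parts twice. Write $z=y+\I d_ns/t_n$ on $I$, where $0<s<s_n$ and $s_n$ is of order $1/d_n$. By~\eqref{eq:local}, the jump of $zm_v$ across $I$ is
\[
\chi(z)=z\bigl(e^{2\pi\I/z}-1\bigr)e^{Q_\beta(t_nz)/z}(d_ns)^{1/z}.
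\]
At the top of $I$ we have $\chi=O(1)$ and $\chi'=O(t_n)$, so the boundary terms are $O(t_n^{-1/2})$ by~\eqref{eq:cauchy}. As $|1/z|<\frac19$, the singularity of $m_v$ at $y$ is integrable, and the loop collapses onto $I$. Thus
\begin{equation}\label{eq:slit}
f_n(v)=-\frac1\pi\im\int_I\chi F_n''\,dz+O(t_n^{-1/2}).
\end{equation}

We have $1/y-1/z_n=O(d_n)$ and $1/z-1/y=O(d_ns)$. Therefore $\chi=d_n^{1/z_n}s^{1/y}a_n(w,s)$, where $a_n$ is bounded and converges pointwise to
\[
a=\kappa^{-1}(e^{2\pi\I\kappa}-1)\,e^{\kappa Q_{\beta_0}(\beta_0)}\neq0,
\]
read as $2\pi\I$ if $\kappa=0$.

Let $\tilde F_n(w)=d_nt_n^{3/2}F_n(z_n+d_nw/t_n)$. On $I$ we have $d(z)\geq cd_n(1+s)$. So~\eqref{eq:cauchy} gives $|\tilde F_n^{(l)}(w+\I s)|\leq C(1+s)^{-1-l}$ for $l\leq2$ and $0\leq s<s_n$. Hence $\tilde F_n$ converges locally uniformly on $\{w+\I s:|w|<c,\ s\geq0\}$ to a function $\tilde F$ with the same bounds, and $|\tilde F(0)|\geq\frac12$. By dominated convergence,
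\begin{gather*}
\int_I\chi F_n''\,dz=\I\,t_n^{-1/2}d_n^{1/z_n-2}\bigl(aJ(w)+o(1)\bigr),\\
J(w)\triangleq\int_0^\infty s^\kappa\tilde F''(w+\I s)\,ds .
\end{gather*}
The modulus of $d_n^{1/z_n-2}$ tends to infinity. Its phase does not depend on $w$, and we may assume that it tends to $\xi$, $|\xi|=1$. Then~\eqref{eq:slit} forces $\re(\xi aJ(w))=0$ for $|w|<c$. The analytic function $J$ is thus constant. It tends to $0$ along the imaginary axis, so $J=0$. Euler's beta integral now gives
\begin{align*}
0&=\int_0^\infty r^{-\kappa}J(\I r)\,dr\\
&=\Gamma(1+\kappa)\Gamma(1-\kappa)\int_0^\infty s\tilde F''(\I s)\,ds .
\end{align*}
The last integral equals $-\tilde F(0)\neq0$. This contradiction proves~\eqref{eq:apriori}.
\end{IEEEproof}

\section{Conclusion}

For a uniform $M$-ary secret, the Rényi-Arimoto entropies of all real orders determine the guessing advantage only up to a factor asymptotic to $c_\rho M$, even for arbitrarily small leakages. The two extreme orders already achieve this factor. A substantially smaller worst-case gap requires either other information measures or assumptions on the leakage, such as the random probing model considered in~\cite{br}.

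It remains open to find the exact gap for a given $M$ such as $256$, and the optimal constant when only positive orders agree. For $\rho=1$ this constant lies between $\frac14$ and $1$. It would also be interesting to know how much the guessing entropies themselves can differ for equivalent leakages that are not small.

\end{document}
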